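\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
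\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}

\title{Almost Sure Differentiability of Stationary Mean Field Game Partial Differential Inclusions under H\"older Perturbations of the Running Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary second-order Mean Field Game (MFG) Partial Differential Inclusions (PDI) on smooth bounded domains, with bounded sources and with convex, Lipschitz, possibly nondifferentiable Hamiltonians.
We add to the running cost an arbitrarily small random term that is linear in the drift and $\theta$-H\"older continuous in the state. This only translates the kinks of the Hamiltonian. We prove that, almost surely, the best response of the population nevertheless becomes single-valued and continuously differentiable at every bounded cost.
The result holds for all $\theta<d/(d+1)$ in general, and for all $\theta<1$ if the graph of the subdifferential is Lipschitz in the state.
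For the perturbed game with any $C^1$ coupling, which may be local and nonmonotone, and for almost every additional smooth potential, the number of solutions is finite and odd. The solution sets of the Moreau--Yosida and mollified problems then converge to the whole solution set of the PDI, with order one in the maximum norm and with order one half in the $H^1$-norm of the densities.
For monotone couplings and nonnegative sources, no additional potential is needed.
One-dimensional examples show that single-valuedness can fail for every Lipschitz perturbation, and that finiteness can fail on an open set of smooth data.
\end{abstract}

\section{Introduction}\label{sec-intro}

In the Mean Field Games (MFG) of Lasry \& Lions~\cite{LL} and Huang, Caines \& Malham\'e~\cite{HMC}, an equilibrium is a fixed point of a best response map. Given a cost, a Hamilton--Jacobi--Bellman (HJB) equation determines the value function, and a Kolmogorov--Fokker--Planck (KFP) equation then determines the density of optimally acting players.
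For finite control sets, bang-bang controls or minimal-time problems, the Hamiltonian is not differentiable and the best response is in general set-valued.
After the work of Ducasse, Mazanti \& Santambrogio~\cite{DMS} on minimal-time games, Osborne \& Smears~\cite{OS1,OS2} formulated such games as Partial Differential Inclusions (PDI). An extension to fully nonlinear problems is given in~\cite{SS}.

In~\cite{OSreg}, Osborne \& Smears replaced the Hamiltonian by differentiable ones at uniform distance $\omega(\lambda)$. They proved that subsequences of the regularized solutions converge to solutions of the PDI. For strongly monotone couplings they obtained the rate $\omega(\lambda)^{1/2}$, which is $\lambda^{1/2}$ for Moreau--Yosida regularization and for mollification. This bound is the basis of their finite element error analysis in~\cite{OSrates}.
Their examples show that the densities may fail to converge in the $H^1$-norm, that different subsequences may have different limits, and that a regularization may miss solutions of the PDI.

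For smooth Hamiltonians, monotonicity can be replaced by linearization. This leads to the stable solutions of Briani \& Cardaliaguet~\cite{BC}, and to the perturbation and error analysis of Berry, Ley \& Silva~\cite{BLS}. The linearized system contains the Hessian of the Hamiltonian, so this approach asks for two derivatives where the PDI does not provide one.
The question addressed here is whether this obstruction is present for typical data. For H\"older continuous running costs we show that it is not, in the sense described below.

\subsection{Perturbed running costs and a heuristic picture}

Let the Hamiltonian be $H(x,p)=\sup_{\alpha}\{b(x,\alpha)\cdot p-f(x,\alpha)\}$. Given a continuous vector field $W$, we replace the running cost $f$ by $f-b\cdot W$. The control set and the dynamics are unchanged, and the new Hamiltonian is
\begin{equation}\label{eq:HW}
H^W(x,p)\coloneqq H(x,p+W(x)).
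\end{equation}
We study the PDI
\begin{equation}\label{eq:pdi}
\begin{aligned}
-\nu\Delta u+H^W(x,\nabla u)&=F[m]+\xi &&\text{in }\Omega,\\
-\nu\Delta m-G&\in\Div\big(m\,\partial_pH^W(x,\nabla u)\big)&&\text{in }\Omega,\\
u=m&=0&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
where $F$ is the coupling, $G$ is the source and $\xi$ is a potential.
For each $x$, the function $H^W(x,\cdot)$ is exactly as singular as $H(x,\cdot)$.

To see informally why $W$ can help, take $d=1$ and $H=|p|$. The drift in the KFP equation is $\operatorname{sgn}(u'+W)$. Its formal derivative with respect to $u'$ is $2\delta_0(u'+W)$, which is a local time of $W$ along the curve $-u'$. If $W$ oscillates more than $u'$ does, one may hope that this is a well-behaved measure.
The difficulty is that $u$ solves a boundary value problem, and so depends on all of $W$. We therefore need to control such measures along \emph{all} sufficiently regular curves at once, including curves chosen with full knowledge of $W$.

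\subsection{Contributions of this work}

Throughout, $\Omega\subset\R^d$ is smooth and bounded, and $G$ is bounded. We take for $W$ an explicit random field with arbitrarily small $C^\theta$-norm.

Our main result is Theorem~\ref{thm:main}. Almost surely, and simultaneously for all bounded right-hand sides of the HJB equation, the optimal drift is unique almost everywhere and the best response is continuously Fr\'echet differentiable.
This holds for every Hamiltonian considered in~\cite{OSreg} if $\theta<d/(d+1)$. It holds for every $\theta<1$ if the graph of $\partial_pH(x,\cdot)$ is Lipschitz in $x$, for instance if $H$ does not depend on $x$.

Theorems~\ref{thm:monotone} and~\ref{thm:generic} give the consequences for couplings of class $C^1$.
If $F$ is monotone, not necessarily strictly, and $G\ge0$, then~\eqref{eq:pdi} has a unique solution.
For general $F$, including local aggregating couplings, and for almost every $\xi$, it has a finite and odd number of solutions.
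In both cases every solution is the limit of every admissible regularization. For Moreau--Yosida regularization and mollification we obtain, for every $r<\infty$,
\begin{equation}\label{eq:intro-rate}
\norm{u-u_\lambda}_{W^{2,r}(\Omega)}+\norm{m-m_\lambda}_{L^\infty(\Omega)}\le C\lambda,
\qquad \norm{m-m_\lambda}_{H^1(\Omega)}\le C\lambda^{1/2}.
\end{equation}
Compared with~\cite{OSreg}, the order is doubled, the gradients of the densities converge with a rate, and monotonicity is not required. On the other hand, these are statements about the perturbed game, and $C$ depends on the perturbation.

The roughness of $W$ is essential. For $d=1$ and $H=|p|$, Theorem~\ref{thm:main} applies for all $\theta<1$, and its conclusion is false for \emph{every} Lipschitz $W$. For the same Hamiltonian and a bounded linear coupling, there is an open set of data $(W,\xi)$ in $C^2\times C^1$ for which~\eqref{eq:pdi} has a continuum of solutions.

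Several ideas used here have antecedents.
Purification by random payoffs and generic oddness go back to Harsanyi~\cite{Har1,Har2}. Bressan \& Nguyen~\cite{BN} proved that the best response is generically single-valued for a class of deterministic MFG with smooth, uniformly convex control costs.
That irregular paths smooth out singular nonlinearities is the principle of regularization by noise for ordinary differential equations~\cite{Davie,CG,GG}. Suprema of Brownian local times over H\"older curves were studied by Bass \& Burdzy~\cite{BB}.
Our scale-by-scale use of concentration for positive martingales follows the approach of Shmerkin \& Suomala~\cite{ShS}.
The bound~\eqref{eq:margin} below is a uniform and localized relative of a measure condition that is commonly assumed in bang-bang control~\cite{WW,DH}.
The main new step is Proposition~\ref{prop:key}, where convexity is used to close an induction over scales for the Hessian of a general Hamiltonian, uniformly over a ball of H\"older vector fields. Once Theorem~\ref{thm:main} is known, we use classical transversality~\cite{Smale} and degree arguments~\cite{Deimling}.

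Sections~\ref{sec-setting} and~\ref{sec-weak} contain the hypotheses and the weak formulations, and Section~\ref{sec-main} contains the main results. After the preliminaries of Section~\ref{sec-prelim}, we prove Theorem~\ref{thm:main} in Section~\ref{sec-proof1} and Theorems~\ref{thm:monotone} and~\ref{thm:generic} in Section~\ref{sec-proof2}. The examples are in Section~\ref{sec-examples}.

\section{Setting and Notation}\label{sec-setting}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary. Let $\nu>0$ and $G\in L^\infty(\Omega)$. We write $B_t(p)$ for the open ball of radius $t$ about $p$. For $\beta\in(0,1)$, we write $C^\beta$ for the H\"older space of scalar or vector functions on $\Ob$, and $[\cdot]_\beta$ for its seminorm. Norms are taken over $\Omega$.

Let $\mathcal A$ be a compact metric space, let $b$ and $f$ be continuous on $\Ob\times\mathcal A$, and set
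\begin{equation}\label{eq:H}
H(x,p)\coloneqq\sup_{\alpha\in\mathcal A}\{b(x,\alpha)\cdot p-f(x,\alpha)\}.
\end{equation}
Then $H$ is continuous, and it is convex and $L_H$-Lipschitz in $p$, with $L_H\coloneqq\max|b|$. For continuous $W$, the Hamiltonian $H^W$ is again of the form~\eqref{eq:H}, with the same $L_H$. We denote the subdifferential in $p$ by $\partial_pH$, and we let $\partial_pH(x,S)\coloneqq\bigcup_{q\in S}\partial_pH(x,q)$. Square brackets denote composition with a vector field, as in $H[\psi](x)\coloneqq H(x,\psi(x))$.

We measure the local size of the kinks by
\begin{equation}\label{eq:osc}
\osc(x,p,t)\coloneqq\diam\partial_pH\big(x,\{q:|q-p|\le t\}\big),\qquad t\ge0.
\end{equation}
This function is upper semicontinuous and bounded by $2L_H$. We will often use that $\osc(x,p',t')\le\osc(x,p,t)$ if $|p-p'|+t'\le t$.

The following hypotheses will be invoked where needed.
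\begin{enumerate}[label=(H\arabic*),series=hyp]
\item\label{H:graph} The graph of $\partial_pH(x,\cdot)$ is locally H\"older in $x$ with exponent $\kappa\in[0,1]$. That is, for each $R>0$ there is a $C_R$ such that, for all distinct $x,y\in\Ob$, all $|p|\le R$ and all $\tilde b\in\partial_pH(x,p)$, there are $q\in\R^d$ and $\tilde c\in\partial_pH(y,q)$ with
\[
|p-q|+|\tilde b-\tilde c|\le C_R|x-y|^\kappa .
\]
\item\label{H:F} The coupling $F\colon C(\Ob)\to L^\infty(\Omega)$ is continuously Fr\'echet differentiable.
\item\label{H:mono} $G\ge0$, and $\int_\Omega(F[m_1]-F[m_2])(m_1-m_2)\dd x\ge0$ for all $m_1,m_2\in C(\Ob)$.
\end{enumerate}

\begin{example}
Every Hamiltonian~\eqref{eq:H} satisfies~\ref{H:graph} with $\kappa=0$.
Suppose that $H(x,p)=H_0(B(x)p+c(x))+e(x)\cdot p+h(x)$, where $H_0$ is of the form~\eqref{eq:H} and independent of $x$, the matrices $B(x)$ are invertible, and $B,c,e$ are $\kappa$-H\"older on $\Ob$. Then~\ref{H:graph} holds with this $\kappa$: choose $q$ with $B(y)q+c(y)=B(x)p+c(x)$. In particular $\kappa=1$ for $H=v(x)|p|$ with a positive Lipschitz speed $v$.

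Hypothesis~\ref{H:F} covers all local couplings $F[m](x)=F_0(x,m(x))$ with $F_0$ and $\partial_mF_0$ continuous on $\Ob\times\R$. No sign or growth condition is imposed.
\end{example}

\paragraph{Notation for inequalities}
The symbol $\lesssim$ hides a constant that does not depend on the regularization parameter $\lambda$, on the scale index $j$, or on the cubes and functions over which an estimate is asserted to be uniform.

\section{Weak formulation of the perturbed PDI and of its regularizations}\label{sec-weak}

\subsection{The random perturbations}

Let $\varphi(x)\coloneqq\prod_{i=1}^d(1-|x_i|)_+$, whose integer translates form a partition of unity. Let $\zeta_{j,k}$, for $j\ge0$ and $k\in\Z^d$, be independent random vectors in $\R^d$ with a common density in $C_0^\infty(B_1(0))$. Given $\theta\in(0,1)$ and $\sigma>0$, we define
\begin{equation}\label{eq:W}
W\coloneqq\sum_{j\ge0}W_j,\qquad W_j(x)\coloneqq\sigma2^{-\theta j}\sum_{k\in\Z^d}\varphi(2^jx-k)\,\zeta_{j,k}.
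\end{equation}
Since $|W_j|\le\sigma2^{-\theta j}$ and $|\nabla W_j|\le C(d)\sigma2^{(1-\theta)j}$, every realization satisfies $\norm{W}_{C^\theta}\le C(d,\theta)\sigma$.

For nonmonotone couplings we also randomize the potential. Fix functions $e_k\in C^\infty(\Ob)$, $k\in\N$, whose span is dense in $C(\Ob)$ and which satisfy $\sum_k\norm{e_k}_{C^k(\Ob)}\le\sigma$. Set
\begin{equation}\label{eq:xi}
\xi_{\mathbf t}\coloneqq\sum_{k\in\N}t_ke_k\in C^\infty(\Ob),\qquad\mathbf t=(t_k)\in[-1,1]^{\N},
\end{equation}
where $[-1,1]^{\N}$ carries the product of the uniform probability measures.

\subsection{Best responses and weak solutions}

For $g\in L^\infty(\Omega)$, let $u=U[g]\in H^1_0(\Omega)$ be the unique solution of
\begin{equation}\label{eq:hjb}
\int_\Omega\nu\nabla u\cdot\nabla\phi+H^W[\nabla u]\phi\dd x=\int_\Omega g\phi\dd x\qquad\forall\phi\in H^1_0(\Omega);
\end{equation}
see~\cite[Lemma~5.5]{OSreg}. For a vector field with $\norm{\tilde b}_{L^\infty}\le L_H$, there is a unique $m\in H^1_0(\Omega)$ with
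\begin{equation}\label{eq:kfp}
\int_\Omega\nu\nabla m\cdot\nabla\phi+m\tilde b\cdot\nabla\phi\dd x=\int_\Omega G\phi\dd x\qquad\forall\phi\in H^1_0(\Omega).
\end{equation}
It is continuous on $\Ob$ by Lemma~\ref{lem:linear} below.

\begin{definition}
A \emph{best response} to $g$ is a solution $m$ of~\eqref{eq:kfp} for some measurable drift with $\tilde b(x)\in\partial_pH^W(x,\nabla U[g](x))$ a.e. A pair $(u,m)$ is a \emph{weak solution} of~\eqref{eq:pdi} if $m$ is a best response to $g=F[m]+\xi$ and $u=U[g]$.
\end{definition}

This is the notion of solution of~\cite{OS1,OSreg}.

\subsection{Regularized problems}

We use the class of regularizations of~\cite{OSreg}, applied to $H^W$.
\begin{enumerate}[label=(H\arabic*),resume=hyp]
\item\label{H:reg} For $\lambda\in(0,1]$, the function $H_\lambda$ is convex and $L_H$-Lipschitz in $p$. Both $H_\lambda$ and $\partial H_\lambda/\partial p$ are continuous on $\Ob\times\R^d$. Moreover $|H_\lambda-H^W|\le\omega(\lambda)$, where $0<\omega(\lambda)\to0$ as $\lambda\to0$.
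\end{enumerate}
Let $U_\lambda[g]$ and $M_\lambda[g]$ be the value function and the unique best response obtained with $H_\lambda$ in place of $H^W$. A \emph{regularized solution} is a pair $(u_\lambda,m_\lambda)$ with $m_\lambda=M_\lambda[g_\lambda]$ and $u_\lambda=U_\lambda[g_\lambda]$, where $g_\lambda=F[m_\lambda]+\xi$.

Our rates are expressed through a function $\gamma$ with $\omega(\lambda)\le\gamma(\lambda)\to0$ and
\begin{equation}\label{eq:gamma}
\dist\Big(\frac{\partial H_\lambda}{\partial p}(x,p),\ \conv\partial_pH^W\big(x,\overline{B_{\gamma(\lambda)}(p)}\big)\Big)\le\gamma(\lambda)\qquad\forall(x,p)\in\Ob\times\R^d.
\end{equation}

\begin{example}\label{ex:gamma}
Under~\ref{H:reg}, the vector $\frac{\partial H_\lambda}{\partial p}(x,p)$ is a $2\omega(\lambda)$-subgradient of $H^W(x,\cdot)$ at $p$. By the Br{\o}ndsted--Rockafellar theorem~\cite{BR}, an $\epsilon$-subgradient at $p$ lies within $\sqrt\epsilon$ of a subgradient at a point within $\sqrt\epsilon$ of $p$. So one can always take $\gamma=\max\{\omega,\sqrt{2\omega}\}$.

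The standard regularizations are better. For the Moreau--Yosida regularization $H_\lambda(x,p)=\inf_q\{H^W(x,q)+|q-p|^2/(2\lambda)\}$, we have $\omega(\lambda)=L_H^2\lambda/2$, and the derivative at $p$ is a subgradient of $H^W(x,\cdot)$ at a point within $L_H\lambda$ of $p$; see~\cite[Lemma~3.2]{OSreg} and its proof. For mollification in $p$ at scale $\lambda$ with a nonnegative kernel, we have $\omega(\lambda)\le L_H\lambda$, and the derivative at $p$ is an average of subgradients over $B_\lambda(p)$. In both cases one can take $\gamma(\lambda)=C\lambda$.
\end{example}

To compare a pair $(u,m)$ with drift $\tilde b$ and a pair $(u_\lambda,m_\lambda)$ with drift $\tilde b_\lambda=\frac{\partial H_\lambda}{\partial p}[\nabla u_\lambda]$, we use
\begin{equation}\label{eq:err}
\mathrm{Err}_r\coloneqq\norm{u-u_\lambda}_{W^{2,r}}+\norm{m-m_\lambda}_{L^\infty}+\norm{\tilde b-\tilde b_\lambda}_{L^1}+\norm{m-m_\lambda}_{H^1}^2,\qquad 1\le r<\infty .
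\end{equation}

\section{Main results}\label{sec-main}

\subsection{Differentiability of the best response}

\begin{theorem}[Almost sure differentiability]\label{thm:main}
Assume~\ref{H:graph} with exponent $\kappa\in[0,1]$. Let $\sigma>0$, let
\begin{equation}\label{eq:theta}
0<\theta<\frac{d}{d+1-\kappa},
\end{equation}
and let $W$ be given by~\eqref{eq:W}. Then, with probability one, the following hold for all $\nu>0$ and all $G\in L^\infty(\Omega)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $g\in L^\infty(\Omega)$, the function $H^W(x,\cdot)$ is differentiable at $\nabla U[g](x)$ for a.e.\ $x\in\Omega$. In particular $g$ has exactly one best response, denoted by $M[g]$.
\item The map $M\colon L^\infty(\Omega)\to C(\Ob)$ is continuously Fr\'echet differentiable. Each derivative $M'[g]$ is continuous for the $L^r$-norm if $r<\infty$ is large enough.
\item Assume~\ref{H:reg} and~\eqref{eq:gamma}. Let $R>0$ and $r<\infty$. For all $\lambda$ and all $g,g_\lambda\in L^\infty(\Omega)$ with $\norm{g}_{L^\infty}\le R$, the pairs $(U[g],M[g])$ and $(U_\lambda[g_\lambda],M_\lambda[g_\lambda])$ satisfy
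\begin{equation}\label{eq:stab}
\mathrm{Err}_r\lesssim\norm{g-g_\lambda}_{L^\infty}+\gamma(\lambda).
\end{equation}
The hidden constant depends only on $\Omega$, $\nu$, $G$, $H$, $W$, $R$ and $r$.
\end{enumerate}
\end{theorem}

We call a continuous field $W$ \emph{regularizing} for $H$ if (i)--(iii) hold. This notion does not involve the coupling. By~(i), in any solution of~\eqref{eq:pdi} with a regularizing $W$, all optimal controls at almost every state produce the same drift. Players at the same state then never need to act differently.

\begin{remark}[Genericity]
Let $W^0\in C^\theta$ be arbitrary. Then $H^{W^0}$ satisfies~\ref{H:graph} with exponent $\min\{\kappa,\theta\}$. Condition~\eqref{eq:theta} remains true with this exponent, because
\begin{equation}\label{eq:diag}
d-\theta(d+1-\theta)=(1-\theta)(d-\theta)>0 .
\end{equation}
Hence $W^0+W$ is almost surely regularizing for $H$, and the law of $W$ does not depend on $W^0$. This is genericity in the spirit of prevalence~\cite{HSY}. In particular, regularizing fields are dense in $C^\theta$.
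\end{remark}

\begin{remark}[Range of exponents]
For $\kappa=1$ the range is $\theta<1$, and Proposition~\ref{prop:lip} shows that the endpoint cannot be included in general. We do not claim that~\eqref{eq:theta} is optimal for $\kappa<1$.
\end{remark}

\subsection{Number of solutions and rates of convergence}

\begin{theorem}[Monotone couplings]\label{thm:monotone}
Let $W$ be regularizing, assume~\ref{H:F} and~\ref{H:mono}, and let $\xi\in L^\infty(\Omega)$. Then~\eqref{eq:pdi} has exactly one weak solution $(u,m)$. Under~\ref{H:reg} and~\eqref{eq:gamma}, for all sufficiently small $\lambda$, regularized solutions exist and each of them satisfies $\mathrm{Err}_r\lesssim\gamma(\lambda)$ for every $r<\infty$.
\end{theorem}

\begin{theorem}[General couplings]\label{thm:generic}
Let $W$ be regularizing and assume~\ref{H:F}. For almost every $\mathbf t\in[-1,1]^{\N}$, the PDI~\eqref{eq:pdi} with $\xi=\xi_{\mathbf t}$ has the following properties.
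\begin{enumerate}[label=\textup{(\alph*)}]
\item The number of weak solutions is finite and odd.
\item Let $\{H_\lambda\}$ be any family satisfying~\ref{H:reg} and~\eqref{eq:gamma}, let $r<\infty$, and let $\lambda$ be sufficiently small. For every weak solution there is a regularized solution with $\mathrm{Err}_r\lesssim\gamma(\lambda)$. Conversely, for every regularized solution there is a weak solution with the same bound.
\end{enumerate}
\end{theorem}

In both theorems, the constants depend on $r$ and on the data, including $W$ and $\xi$. By Example~\ref{ex:gamma}, we obtain~\eqref{eq:intro-rate} for Moreau--Yosida regularization and for mollification. For an arbitrary family satisfying~\ref{H:reg} we obtain $\mathrm{Err}_r\lesssim\omega(\lambda)^{1/2}$.

\section{Preliminary results}\label{sec-prelim}

In this section, $\beta\in(0,1)$ is fixed and $\eta\coloneqq(1-\beta)/2$. Integrals over subsets of the state space are understood to be restricted to $\Omega$. We use the Morrey norm
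\[
\norm{w}_{\cM}\coloneqq\sup_P\ s(P)^{\beta-d}\int_P|w|\dd x,
\]
where $P$ ranges over the dyadic cubes of side $s(P)\le1$. Note that $\norm{w}_{L^1}\lesssim\norm{w}_{\cM}\le\norm{w}_{L^\infty}$.
Let $\mathcal E$ be the inverse of $-\nu\Delta$ with homogeneous Dirichlet conditions. For bounded vector fields $w$, set $\cK w\coloneqq\mathcal E\Div w\in H^1_0(\Omega)$.

\begin{lemma}\label{lem:K}
For bounded vector fields $w$, we have $\norm{\cK w}_{C^{1-\beta}}\lesssim\norm{w}_{\cM}$. Moreover, if $\sup_n\norm{w_n}_{\cM}<\infty$ and $\int_\Omega w_n\cdot\phi\dd x\to0$ for all $\phi\in C(\Ob;\R^d)$, then $\cK w_n\to0$ in $C^\eta$.
\end{lemma}

\begin{proof}
The Green function $\Gamma$ of a smooth bounded domain satisfies
\[
|\nabla_y\Gamma(x,y)|\lesssim|x-y|^{1-d},\qquad|\nabla_x\nabla_y\Gamma(x,y)|\lesssim|x-y|^{-d}\qquad(x\ne y).
\]
See~\cite{Kra,GW}; the case $d=1$ is explicit. We have $\cK w(x)=-\int_\Omega\nabla_y\Gamma(x,y)\cdot w(y)\dd y$. Summation over dyadic annuli gives
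\[
\int_{B_t(x)}\frac{|w(y)|}{|x-y|^{d-1}}\dd y+t\int_{\Omega\setminus B_t(x)}\frac{|w(y)|}{|x-y|^{d}}\dd y\lesssim t^{1-\beta}\norm{w}_{\cM}.
\]
With $t=\diam\Omega$, this bounds $\norm{\cK w}_{L^\infty}$. Any $x,x'\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-x'|$. Take $t=2C|x-x'|$, and use the first kernel bound in $B_t(x)$ and the second outside. This gives $|\cK w(x)-\cK w(x')|\lesssim t^{1-\beta}\norm{w}_{\cM}$.

For the second claim, $\{\cK w_n\}$ is precompact in $C^\eta$. For $\phi\in C_0^\infty(\Omega)$ we have $\int_\Omega\phi\,\cK w_n\dd x=-\int_\Omega w_n\cdot\nabla\mathcal E\phi\dd x\to0$, so zero is the only limit point.
\end{proof}

For $\norm{\tilde b}_{L^\infty}\le L_H$, let $L_{\tilde b}v\coloneqq-\nu\Delta v+\tilde b\cdot\nabla v$. By~\cite[Lemma~5.4]{OSreg}, both $L_{\tilde b}$ and its adjoint $L_{\tilde b}^*$ are isomorphisms from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$, with inverses bounded uniformly in $\tilde b$. By the comparison principle, the solution of~\eqref{eq:kfp} is nonnegative if $G\ge0$. We write $\cK_{\tilde b}m\coloneqq\cK(m\tilde b)$.

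\begin{lemma}\label{lem:linear}
The following hold uniformly for $\norm{\tilde b}_{L^\infty}\le L_H$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\max\{d,2\}<r<\infty$, the operator $L_{\tilde b}^{-1}$ is bounded from $L^r(\Omega)$ to $W^{2,r}(\Omega)$.
\item The operator $I-\cK_{\tilde b}$ is boundedly invertible on $C^\eta$. The solution of~\eqref{eq:kfp} is $m=(I-\cK_{\tilde b})^{-1}\mathcal EG$.
\end{enumerate}
In particular, all solutions of~\eqref{eq:kfp} lie in one compact set $\mathcal C\subset C(\Ob)$.
\end{lemma}

\begin{proof}
Part~(a) is~\cite[Theorems~9.1, 9.13 and~9.15]{GT}, and is elementary if $d=1$.
For~(b), the operator $\cK_{\tilde b}$ is compact on $C^\eta$ by Lemma~\ref{lem:K}. If $m-\cK_{\tilde b}m=z$, then $m-z\in H^1_0(\Omega)$ and $L_{\tilde b}^*(m-z)=\Div(z\tilde b)$. Hence $\norm{m}_{L^2}\lesssim\norm{z}_{L^2}$. By Lemma~\ref{lem:K} and interpolation,
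\[
\norm{m}_{C^\eta}\le\norm{z}_{C^\eta}+C\norm{m}_{L^\infty}\le\norm{z}_{C^\eta}+\tfrac12\norm{m}_{C^\eta}+C'\norm{m}_{L^2}.
\]
Thus $\norm{m}_{C^\eta}\lesssim\norm{z}_{C^\eta}$, and the Fredholm alternative gives invertibility. Finally, $m=\cK_{\tilde b}m+\mathcal EG$ implies~\eqref{eq:kfp}.
\end{proof}

Since $H^W$ is $L_H$-Lipschitz in $p$, for any $v,w\in H^1(\Omega)$ we can write
\begin{equation}\label{eq:secant}
H^W[\nabla v]-H^W[\nabla w]=\hat b\cdot\nabla(v-w)\quad\text{with }\norm{\hat b}_{L^\infty}\le L_H .
\end{equation}
The same is true of $H_\lambda$. By Lemma~\ref{lem:linear}(a), the maps $U$ and $U_\lambda$ therefore take values in $W^{2,r}(\Omega)$ for every $r<\infty$, and they are Lipschitz from $L^\infty(\Omega)$ to $W^{2,r}(\Omega)$. Since $\partial H_\lambda/\partial p$ is continuous, Lemma~\ref{lem:linear}(b) shows that $M_\lambda\colon L^\infty(\Omega)\to\mathcal C$ is continuous.

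The next standard fact is where convexity enters the induction. Recall that the Laplacian of a convex function is a nonnegative measure.

\begin{lemma}\label{lem:convex}
If $h\colon\R^d\to\R$ is convex, then $\diam\partial h\big(\overline{B_t(p)}\big)\le C(d)\,t^{1-d}\,\Delta h\big(B_{3t}(p)\big)$ for all $p\in\R^d$ and $t>0$.
\end{lemma}

\begin{proof}
After a translation and the subtraction of an affine function, we have $p=0$ and $h\ge h(0)=0$. Let $\bar h(s)$ be the mean of $h$ over the sphere of radius $s$. It is convex and nondecreasing with $\bar h(0)=0$. So, for a.e.\ $s$,
\[
\bar h(s)\le s\bar h'(s)=c(d)\,s^{2-d}\Delta h(B_s(0)).
\]
Hence $\bar h(3t)\le C(d)t^{2-d}\Delta h(B_{3t}(0))$. For $|q|\le2t$, Jensen's inequality bounds $h(q)$ by the mean of $h$ over $B_t(q)$, which is at most $3^d\bar h(3t)$. Therefore all subgradients at points of $\overline{B_t(0)}$ have norm at most $3^dt^{-1}\bar h(3t)$.
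\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec-proof1}

By~\eqref{eq:diag}, we may replace $\kappa$ by $\min\{\kappa,\theta\}$, and so we assume $\kappa\le\theta$. Condition~\eqref{eq:theta} reads $d(1-\theta)+\kappa\theta>\theta$. We can therefore fix $a$ and $\beta$ with
\[
\theta<a<1,\qquad d(1-a)+\kappa a>\theta,\qquad\theta/a<\beta<1.
\]
We use Section~\ref{sec-prelim} with this $\beta$. Define
\[
\tau_j\coloneqq\sigma\sum_{i\ge j}2^{-\theta i},\qquad\ell_j\coloneqq2^{-\lceil aj\rceil}\ge2^{-j}.
\]
By the choice of $a$ and $\beta$, there is a $\delta>0$ such that
\begin{equation}\label{eq:scales}
\frac{\ell_j^\beta}{\tau_j}\lesssim2^{-\delta j},\qquad
j^2\Big(\frac{2^{-j}}{\ell_j}\Big)^d\,\frac{\ell_j^\kappa}{\tau_j}\lesssim2^{-2\delta j}.
\end{equation}
The first bound will let us freeze a $\beta$-H\"older field on cubes of side $\ell_j$. The second will show that these cubes contain enough independent randomness.

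\subsection{A martingale of Hessians}

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the $\zeta_{i,k}$ with $i<j$, and let $V_j\coloneqq\sum_{i<j}W_i$. Then $|W-V_j|\le\tau_j$, and $W-V_j$ is independent of $\mathcal F_j$. Define the deterministic functions
\[
\Hb_j(x,p)\coloneqq\E\,H\big(x,p+W(x)-V_j(x)\big).
\]
They are continuous, and convex in $p$.

For each $x$, some $k$ has $\varphi(2^jx-k)\ge2^{-d}$. Thus $W(x)-V_j(x)$ is the sum of $s\zeta_{j,k}$, with $s\ge2^{-d}\sigma2^{-\theta j}$, and an independent vector. It therefore has a smooth density $\rho_{j,x}$, supported in $\overline{B_{\tau_j}(0)}$, with $\norm{D^n\rho_{j,x}}_{L^1(\R^d)}\lesssim\tau_j^{-n}$ for $n=1,2$. So $\Hb_j$ is smooth in $p$, with $D_p\Hb_j(x,p)=\int D_pH(x,p+q)\rho_{j,x}(q)\dd q$. We put further derivatives on $\rho_{j,x}$. Since these derivatives have integral zero, we may subtract a fixed subgradient at $p$ from $D_pH$. This gives
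\begin{equation}\label{eq:derivs}
|D_p^n\Hb_j(x,p)|\lesssim\tau_j^{1-n}\osc(x,p,\tau_j),\qquad n=2,3.
\end{equation}

Now set
\[
b_j(x,p)\coloneqq D_p\Hb_j(x,p+V_j(x)),\quad A_j(x,p)\coloneqq D_p^2\Hb_j(x,p+V_j(x)),\quad Z_j\coloneqq A_{j+1}-A_j .
\]
The matrices $A_j$ are symmetric and positive semidefinite. From $\Hb_j(x,p)=\E\,\Hb_{j+1}(x,p+W_j(x))$ we get
\begin{equation}\label{eq:mart}
\E\big[Z_j(x,p)\,\big|\,\mathcal F_j\big]=0 .
\end{equation}
Since $|W_j|+\tau_{j+1}\le\tau_j$, the bound~\eqref{eq:derivs} gives
\begin{equation}\label{eq:Zbound}
|Z_j(x,p)|+\tau_j|D_pZ_j(x,p)|\lesssim\tau_j^{-1}\osc\big(x,p+V_j(x),\tau_j\big).
\end{equation}

Conversely, the Hessians control the oscillation:
\begin{equation}\label{eq:converse}
\osc\big(x,p+W(x),t\big)\lesssim t^{1-d}\int_{B_{5t}(0)}\tr A_j(x,p+q)\dd q\qquad\text{for }t\ge\tau_j.
\end{equation}
Indeed, $\Hb_j(x,\cdot+V_j(x))$ is an average of translates of $H^W(x,\cdot)$ by vectors of length at most $2\tau_j\le2t$. So the integral in~\eqref{eq:converse} is at least the mass of $\Delta_pH^W(x,\cdot)$ on $B_{3t}(p)$, and Lemma~\ref{lem:convex} applies.

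For a dyadic cube $K$ of side $2^{-j}$ and $q\in\R^d$, let
\[
Y_K(q)\coloneqq\tau_j^{-1}\int_K\osc\big(x,q+V_j(x),\tau_j\big)\dd x .
\]
The following lemma is the only probabilistic estimate that we need.

\begin{lemma}\label{lem:conc}
Almost surely, for all sufficiently large $j$,
\begin{equation}\label{eq:conc}
\Big|\int_QZ_j(x,q)\dd x\Big|\lesssim j\Big(\sum_{K\subset Q}Y_K(q)^2\Big)^{1/2}
\end{equation}
for all dyadic cubes $Q$ of side $\ell_j$ and all $q\in2^{-j}\Z^d$ with $|q|\le j$. The sum runs over the dyadic cubes $K\subset Q$ of side $2^{-j}$.
\end{lemma}

\begin{proof}
Fix $j$, $Q$ and $q$, and condition on $\mathcal F_j$. The numbers $Y_K(q)$ are then fixed. The matrix $\int_KZ_j(x,q)\dd x$ depends only on those $\zeta_{j,k}$ for which $2^{-j}k$ is a vertex of $K$. It has mean zero by~\eqref{eq:mart}, and norm at most $CY_K(q)$ by~\eqref{eq:Zbound}. Divide the cubes $K$ into $2^d$ classes by the parities of their integer coordinates. Distinct cubes in one class have no common vertex, so the corresponding matrices are independent.

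Hoeffding's inequality~\cite{Hoe} states that independent centred variables with $|X_i|\le y_i$ satisfy $\mathbb P\big(|\sum_iX_i|>j(\sum_iy_i^2)^{1/2}\big)\le2e^{-j^2/2}$. We apply it to each class and each matrix entry. With a suitable deterministic constant, \eqref{eq:conc} then fails with probability at most $2^{d+1}d^2e^{-j^2/2}$. There are at most $Cj^d4^{dj}$ pairs $(Q,q)$ with $Q$ meeting $\Omega$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Uniform bounds along all H\"older fields}

From now on we fix a realization for which Lemma~\ref{lem:conc} holds. This event does not depend on $\nu$ or $G$, and the rest of the argument is deterministic.

\begin{proposition}\label{prop:key}
For each $R>0$ there is a constant $C$ such that, for all vector fields with $\norm{\psi}_{C^\beta}\le R$, all $j\ge1$, all $t\ge0$ and all Lipschitz functions $\phi$ on $\Ob$,
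\begin{gather}
\norm{A_j[\psi]}_{\cM}\le C,\label{eq:morrey}\\
\Big|\int_\Omega\phi\,Z_j[\psi]\dd x\Big|\le C\,(2^{-\delta j}+\ell_j)\,\norm{\phi}_{C^{0,1}},\label{eq:weak}\\
\norm{\osc(\cdot,\psi+W,t)}_{\cM}\le Ct.\label{eq:margin}
\end{gather}
\end{proposition}

\begin{proof}
Let $\Psi_j$ be the set of fields with $[\psi]_\beta\le R$ and $\norm{\psi}_{L^\infty}\le R+1/j$. These sets decrease with $j$. Define
\[
N_j\coloneqq1+\sup_{\psi\in\Psi_j}\norm{\tr A_j[\psi]}_{\cM},
\]
which is finite by~\eqref{eq:derivs}. We will show that $N_{j+1}\le(1+C2^{-\delta j})N_j$ for large $j$. Let $j$ be large and let $\psi\in\Psi_{j+1}$. Hidden constants may depend on $R$.

\emph{Step 1: the oscillation is controlled by $N_j$.}
If $q$ is a constant vector with $|q|\le\frac1{j(j+1)}$, then $\psi+q\in\Psi_j$. Hence~\eqref{eq:converse} and Fubini's theorem give
\begin{equation}\label{eq:step1}
\norm{\osc(\cdot,\psi+W,t)}_{\cM}\lesssim tN_j\qquad\text{for }\tau_j\le t\le\frac1{5j(j+1)}.
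\end{equation}
In particular, the function $E(x)\coloneqq\tau_j^{-1}\osc(x,\psi(x)+W(x),3\tau_j)$ satisfies $\norm{E}_{\cM}\lesssim N_j$.

\emph{Step 2: freezing the field.}
In the rest of the proof, $Q$ denotes a dyadic cube of side $\ell_j$ that meets $\Omega$. Choose $x_Q\in Q\cap\Omega$, and let $q_Q$ be a point of $2^{-j}\Z^d$ nearest to $\psi(x_Q)$. Then $|\psi-q_Q|\lesssim\ell_j^\beta$ on $Q\cap\Omega$. For large $j$ we have $|q_Q|\le j$, and also $|\psi-q_Q|\le\tau_j$ on $Q\cap\Omega$ by~\eqref{eq:scales}.

Let $x\in Q\cap\Omega$. For all $p$ on the segment from $q_Q$ to $\psi(x)$, the right-hand side of~\eqref{eq:Zbound} is at most $E(x)$. Therefore
\[
|Z_j(x,\psi(x))-Z_j(x,q_Q)|\lesssim\frac{\ell_j^\beta}{\tau_j}E(x),\qquad Y_K(q_Q)\le\int_KE\dd x\le\frac{2^{-jd}}{\tau_j}S_Q
\]
for $K\subset Q$, where $S_Q\coloneqq\sup_{x\in Q\cap\Omega}\osc(x,\psi(x)+W(x),3\tau_j)$. Lemma~\ref{lem:conc} now yields
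\begin{equation}\label{eq:step2}
\Big|\int_QZ_j[\psi]\dd x\Big|\lesssim\frac{\ell_j^\beta}{\tau_j}\int_QE\dd x+j\Big(\frac{2^{-jd}}{\tau_j}S_Q\int_QE\dd x\Big)^{1/2}.
\end{equation}

\emph{Step 3: few cubes come close to a kink.}
Let $P$ be a dyadic cube of side $s\in[\ell_j,1]$. We claim that
\begin{equation}\label{eq:step3}
\sum_{Q\subset P}\ell_j^d\,S_Q\lesssim\ell_j^\kappa\,N_j\,s^{d-\beta}.
\end{equation}
If $\kappa=0$, this follows from $S_Q\le2L_H$. Suppose that $\kappa>0$. By~\ref{H:graph}, for $p$ and $t$ in bounded sets,
\[
\osc(x,p,t)\le\osc\big(y,p,t+C|x-y|^\kappa\big)+2C|x-y|^\kappa .
\]
Take $x\in Q\cap\Omega$ and $y\in B_{\ell_j}(x_Q)\cap\Omega$. Since $\kappa\le\theta<\beta$, the values of $\psi+W$ at $x$ and $y$ differ by at most $C\ell_j^\kappa$. Also $\tau_j\lesssim\ell_j^\theta\le\ell_j^\kappa$. So there is a constant $C_1$ such that $t_j\coloneqq C_1\ell_j^\kappa\ge\tau_j$ and
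\[
S_Q\le\osc\big(y,\psi(y)+W(y),t_j\big)+t_j\qquad\forall y\in B_{\ell_j}(x_Q)\cap\Omega .
\]
The sets $B_{\ell_j}(x_Q)\cap\Omega$ have measure at least $c\ell_j^d$ and have bounded overlap. For $Q\subset P$ they lie in the union of $P$ and its neighbours of side $s$. We integrate in $y$, sum over $Q$, and apply~\eqref{eq:step1} with $t=t_j$, which is allowed for large $j$. This proves~\eqref{eq:step3}.

\emph{Step 4: closing the induction.}
Sum~\eqref{eq:step2} over $Q\subset P$ and use the Cauchy--Schwarz inequality. By Step~1, \eqref{eq:step3} and~\eqref{eq:scales},
\begin{equation}\label{eq:step4}
\sum_{Q\subset P}\Big|\int_QZ_j[\psi]\dd x\Big|
\lesssim\bigg[\frac{\ell_j^\beta}{\tau_j}+j\Big(\frac{2^{-jd}}{\ell_j^d}\frac{\ell_j^\kappa}{\tau_j}\Big)^{1/2}\bigg]N_js^{d-\beta}
\lesssim2^{-\delta j}N_js^{d-\beta}.
\end{equation}
Since $\tr A_{j+1}$ is nonnegative, this bound on signed integrals is enough to give
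\[
s^{\beta-d}\int_P|\tr A_{j+1}[\psi]|\dd x\le N_j-1+C2^{-\delta j}N_j .
\]
For a dyadic cube of side $s<\ell_j$, the left-hand side is at most $C\ell_j^\beta/\tau_j\lesssim2^{-\delta j}$ by~\eqref{eq:derivs}. Thus $N_{j+1}\le(1+C2^{-\delta j})N_j$ for all large $j$, and $\sup_jN_j<\infty$.

\emph{Step 5: conclusion.}
The matrices $A_j$ are positive semidefinite, so~\eqref{eq:morrey} follows. For~\eqref{eq:weak}, replace $\phi$ by $\phi(x_Q)$ on each $Q$. By~\eqref{eq:morrey} the error is at most $C\ell_j\norm{\phi}_{C^{0,1}}$, and~\eqref{eq:step4} with $s=1$ bounds the remaining sum. The finitely many small $j$ are covered by~\eqref{eq:morrey}.

For small $t>0$, choose $j$ with $\tau_j\le t<\tau_{j-1}$. Then~\eqref{eq:step1} gives~\eqref{eq:margin}. For $t$ bounded away from zero, \eqref{eq:margin} follows from $\osc\le2L_H$. For $t=0$ it follows by monotonicity in $t$.
\end{proof}

\subsection{Completion of the proof}

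It suffices to consider large $r$. We take $r>\max\{2,d/(1-\beta)\}$, so that gradients of functions in $W^{2,r}(\Omega)$ belong to $C^\beta$.

\emph{Proof of (i).}
Let $\psi\in C^\beta$. By~\eqref{eq:margin} with $t=0$, the set $\partial_pH^W(x,\psi(x))$ is a singleton for a.e.\ $x$. Taking $\psi=\nabla U[g]$ proves~(i).

We denote the element of this singleton by $b_*[\psi](x)$. The vector $b_j[\psi](x)$ is an average of subgradients of $H^W(x,\cdot)$ at points within $2\tau_j$ of $\psi(x)$. So $|b_j[\psi]-b_*[\psi]|\le\osc(\cdot,\psi+W,2\tau_j)$ a.e., and
\begin{equation}\label{eq:bj}
\norm{b_j[\psi]-b_*[\psi]}_{\cM}\lesssim\tau_j\qquad\text{uniformly for $\psi$ in bounded subsets of }C^\beta .
\end{equation}

\emph{Proof of (ii).}
We begin with the HJB equation. Let $\psi,\chi\in C^\beta$ and $t=\norm{\chi}_{L^\infty}$. Almost everywhere,
\begin{align*}
|b_*[\psi+\chi]-b_*[\psi]|&\le\osc(\cdot,\psi+W,t),\\
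|H^W[\psi+\chi]-H^W[\psi]-b_*[\psi]\cdot\chi|&\le t\,\osc(\cdot,\psi+W,t).
\end{align*}
By~\eqref{eq:margin} and $\osc\le2L_H$, the $L^r$-norm of this oscillation is $O(t^{1/r})$. Hence $u\mapsto-\nu\Delta u+H^W[\nabla u]$ is a $C^1$ map from $W^{2,r}(\Omega)\cap H^1_0(\Omega)$ to $L^r(\Omega)$. It is injective by~\eqref{eq:secant}, and its derivative $L_{b_*[\nabla u]}$ is invertible by Lemma~\ref{lem:linear}(a). By the inverse function theorem, $U$ is the restriction of a $C^1$ map from an open subset of $L^r(\Omega)$ into $W^{2,r}(\Omega)$.

Next, we show that
\[
\mathcal B\colon C^\beta\to\mathcal L(C^\eta),\qquad\mathcal B(\psi)\coloneqq\cK_{b_*[\psi]},
\]
is of class $C^1$. Let $\mathcal B_j(\psi)\coloneqq\cK_{b_j[\psi]}$. By~\eqref{eq:derivs}, each $\mathcal B_j$ is $C^1$, with
\[
\big(\mathcal B_j'(\psi)\chi\big)m=\cK\big(mA_j[\psi]\chi\big).
\]
By~\eqref{eq:bj} and Lemma~\ref{lem:K}, $\mathcal B_j\to\mathcal B$ uniformly on bounded sets. It is therefore enough to prove that $\{\mathcal B_j'\}$ is uniformly Cauchy on bounded sets.

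Suppose that it is not. Then there are indices $i_n,j_n\to\infty$, bounded sequences $\psi_n,\chi_n$ in $C^\beta$, and a bounded sequence $m_n$ in $C^\eta$, such that
\[
\inf_n\norm{\cK(m_nD_n\chi_n)}_{C^\eta}>0,\qquad\text{where }D_n\coloneqq A_{i_n}[\psi_n]-A_{j_n}[\psi_n].
\]
The $D_n$ are bounded in $\cM$ by~\eqref{eq:morrey}, and hence in $L^1$. The bounds in~\eqref{eq:weak} are summable in $j$ and uniform in $\psi$. So $\int_\Omega\phi D_n\dd x\to0$ for all Lipschitz $\phi$, and thus for all $\phi\in C(\Ob)$. Along a subsequence, $m_n\chi_n$ converges uniformly. Then $w_n=m_nD_n\chi_n$ satisfies the hypotheses of Lemma~\ref{lem:K}, so $\cK w_n\to0$ in $C^\eta$. This is a contradiction, and $\mathcal B$ is $C^1$.

By Lemma~\ref{lem:linear}(b),
\[
M[g]=\big(I-\mathcal B(\nabla U[g])\big)^{-1}\mathcal EG .
\]
This is a composition of $C^1$ maps, and $U'[g]$ is continuous for the $L^r$-norm. This proves~(ii).

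\emph{Proof of (iii).}
Write $(u,m)$ and $(u_\lambda,m_\lambda)$ for the two pairs, and let $\epsilon\coloneqq\norm{g-g_\lambda}_{L^\infty}+\gamma(\lambda)$. By~\eqref{eq:secant},
\[
L_{\hat b}(u_\lambda-u)=g_\lambda-g+(H^W-H_\lambda)[\nabla u_\lambda].
\]
Hence $\norm{u-u_\lambda}_{W^{2,r}}\lesssim\epsilon$, and in particular $\norm{\nabla u-\nabla u_\lambda}_{L^\infty}\lesssim\epsilon$. Together with~\eqref{eq:gamma}, this gives
\[
|\tilde b_\lambda-\tilde b|\le\osc(\cdot,\nabla u+W,C\epsilon)+\gamma(\lambda)\qquad\text{a.e.\ in }\Omega .
\]
The norm $\norm{\nabla u}_{C^\beta}$ is bounded in terms of $R$, so~\eqref{eq:margin} yields $\norm{\tilde b_\lambda-\tilde b}_{\cM}\lesssim\epsilon$. This also bounds the $L^1$-norm. Subtracting the KFP equations, we find
\[
(I-\cK_{\tilde b_\lambda})(m_\lambda-m)=\cK\big(m(\tilde b_\lambda-\tilde b)\big),\qquad
L_{\tilde b_\lambda}^*(m_\lambda-m)=\Div\big(m(\tilde b_\lambda-\tilde b)\big).
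\]
The first identity and Lemmas~\ref{lem:K} and~\ref{lem:linear} give $\norm{m-m_\lambda}_{C^\eta}\lesssim\epsilon$. The second gives
\[
\norm{m-m_\lambda}_{H^1}^2\lesssim\norm{\tilde b_\lambda-\tilde b}_{L^2}^2\le2L_H\norm{\tilde b_\lambda-\tilde b}_{L^1}\lesssim\epsilon .
\]
This proves~\eqref{eq:stab}. \qed

\section{Proofs of Theorems~\ref{thm:monotone} and~\ref{thm:generic}}\label{sec-proof2}

\subsection{Nondegenerate solutions}

Let $W$ be regularizing and assume~\ref{H:F}. The densities of the weak solutions and of the regularized solutions are the zeros in $C(\Ob)$ of
\[
T(m)\coloneqq m-M[F[m]+\xi]\qquad\text{and}\qquad T_\lambda(m)\coloneqq m-M_\lambda[F[m]+\xi],
\]
respectively. Both $I-T$ and $I-T_\lambda$ are continuous with values in the compact set $\mathcal C$. The map $T$ is $C^1$, and $T'(m)$ is a compact perturbation of the identity. We call a zero $m$ of $T$ \emph{nondegenerate} if $T'(m)$ is injective, and hence invertible.

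\begin{lemma}\label{lem:nondeg}
If every zero of $T$ is nondegenerate, then statements \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:generic} hold.
\end{lemma}

\begin{proof}
The zero set $\mathcal S$ of $T$ is compact and discrete, hence finite. On a large ball, $T$ is homotopic to the identity, so its Leray--Schauder degree is one. Each nondegenerate zero has index $\pm1$; see~\cite[Chapter~2]{Deimling}. Thus $\mathcal S$ has an odd number of elements.

By continuity, $F$ is bounded on a neighbourhood $\mathcal O$ of $\mathcal C$. By~\eqref{eq:stab}, we have $\norm{T-T_\lambda}_{L^\infty}\le C_0\gamma(\lambda)$ on $\mathcal O$. By nondegeneracy and compactness, there are $c,t_0>0$ such that
\[
\norm{T(m)}_{L^\infty}\ge c\,\dist(m,\mathcal S)\qquad\text{if }m\in\mathcal C\text{ or }\dist(m,\mathcal S)\le t_0 .
\]
Every zero of $T_\lambda$ lies in $\mathcal C$, and is therefore within $C_0\gamma(\lambda)/c$ of $\mathcal S$.

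Conversely, let $m\in\mathcal S$ and let $\lambda$ be small. On the sphere of radius $2C_0\gamma(\lambda)/c$ about $m$, we have $\norm{T}_{L^\infty}>\norm{T-T_\lambda}_{L^\infty}$. So $T_\lambda$ has degree $\pm1$ on the enclosed ball, and it has a zero there.

In either case $\norm{m-m_\lambda}_{L^\infty}\lesssim\gamma(\lambda)$. Since $F$ is Lipschitz near each point of $\mathcal S$, the bound~\eqref{eq:stab} with $g=F[m]+\xi$ and $g_\lambda=F[m_\lambda]+\xi$ gives $\mathrm{Err}_r\lesssim\gamma(\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

We use a dual form of the monotonicity argument of~\cite{LL}. Write $(\cdot,\cdot)$ for the $L^2$ inner product, and let $\Phi(g)\coloneqq(G,U[g])$. Let $u=U[g]$, $\hat u=U[\hat g]$ and $m=M[g]\ge0$, with drift $\tilde b$. Test~\eqref{eq:kfp} with $\hat u-u$, and test both HJB equations with $m$. This gives
\begin{equation}\label{eq:super}
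\begin{aligned}
\Phi(\hat g)-\Phi(g)&=(m,\hat g-g)-\big(m,H^W[\nabla\hat u]-H^W[\nabla u]-\tilde b\cdot\nabla(\hat u-u)\big)\\
&\le(M[g],\hat g-g).
\end{aligned}
\end{equation}
Thus $\Phi$ is concave. Exchanging $g$ and $\hat g$ and using the continuity of $M$, we see that $\Phi$ is differentiable with $\Phi'(g)h=(M[g],h)$. So $\Phi$ is $C^2$, and the bilinear form $(M'[g]h_1,h_2)$ is symmetric and negative semidefinite.

Let $T(m)=0$ and $T'(m)\mu=0$. Set $g=F[m]+\xi$ and $h=F'[m]\mu$, so that $\mu=M'[g]h$. By~\ref{H:mono},
\[
0\le(h,\mu)=(M'[g]h,h)\le0 .
\]
The Cauchy--Schwarz inequality for semidefinite forms gives $M'[g]h=0$, that is, $\mu=0$. Hence Lemma~\ref{lem:nondeg} applies.

It remains to prove uniqueness. Let $m_1,m_2$ be zeros of $T$, and let $g_i=F[m_i]+\xi$. The sum of the inequalities~\eqref{eq:super} for $(g_1,g_2)$ and for $(g_2,g_1)$ is $0\le-(m_1-m_2,g_1-g_2)$. By~\ref{H:mono}, both are therefore equalities. Consequently, for all $g$,
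\[
\Phi(g)\le\Phi(g_1)+(m_1,g-g_1)=\Phi(g_2)+(m_1,g-g_2).
\]
Since $\Phi$ is differentiable at $g_2$, we conclude that $m_1=M[g_2]=m_2$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\Theta(m,\mathbf t)\coloneqq m-M[F[m]+\xi_{\mathbf t}]$. Let $D_n\Theta$ denote its derivative with respect to $(m,t_1,\dots,t_n)$, which is a Fredholm operator of index $n$.

We first show that at every point, $D_n\Theta$ is surjective for some $n$. The ranges of these operators are closed, increasing and of finite codimension, so they are eventually constant. Let $\Lambda$ be a continuous functional that vanishes on all of them, and let $g=F[m]+\xi_{\mathbf t}$. Then $\Lambda M'[g]e_k=0$ for all $k$. The span of the $e_k$ is dense in $L^r(\Omega)$, so $\Lambda M'[g]=0$ by Theorem~\ref{thm:main}(ii). Hence $\Lambda=\Lambda\,\partial_m\Theta+\Lambda M'[g]F'[m]=0$, which proves the claim.

Let $\mathcal D_n$ be the set of $(m,\mathbf t)\in\mathcal C\times[-1,1]^{\N}$ at which $\Theta=0$, the operator $\partial_m\Theta$ is not invertible, and $D_n\Theta$ is surjective. It is the intersection of a closed and an open subset of a compact metric space. Its projection $\mathcal N_n\subset[-1,1]^{\N}$ is thus $\sigma$-compact.

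Fix $(t_k)_{k>n}$. The zeros of $\Theta$ in $C(\Ob)\times\R^n$ at which $D_n\Theta$ is surjective form a second countable $C^1$ manifold of dimension $n$. The critical points of its projection to $\R^n$ are exactly those at which $\partial_m\Theta$ has a nontrivial kernel. By Sard's theorem for $C^1$ maps in equal dimensions, the corresponding section of $\mathcal N_n$ has measure zero. By Fubini's theorem, $\mathcal N_n$ is a null set. For $\mathbf t\notin\bigcup_n\mathcal N_n$ all zeros are nondegenerate, and Lemma~\ref{lem:nondeg} completes the proof. \qed

\section{Examples}\label{sec-examples}

In the first two examples, $\Omega=(-1,1)$, $\nu=1$, $G\equiv1$, and $H(p)=\max_{\alpha\in\{-1,1\}}\alpha p=|p|$. This Hamiltonian satisfies~\ref{H:graph} with $\kappa=1$, so regularizing fields are dense in $C^\theta$ for every $\theta<1$.

\subsection{No Lipschitz field is regularizing}

\begin{proposition}\label{prop:lip}
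For every Lipschitz function $W$ on $[-1,1]$, some $g\in L^\infty(\Omega)$ has a continuum of best responses. In particular, \eqref{eq:pdi} with the monotone coupling $F\equiv0$ and $\xi=g$ has a continuum of weak solutions.
\end{proposition}

\begin{proof}
Let $J=(-\frac34,\frac34)$. Fix a smooth $\chi\ge0$ that vanishes on $J$ and has $\int_\Omega\chi\dd x=1$. Set
\begin{equation}\label{eq:uW}
c_W\coloneqq\int_\Omega W\dd x,\qquad u_W(x)\coloneqq\int_{-1}^x(c_W\chi-W)\dd y,\qquad g_W\coloneqq-u_W''+|c_W|\chi .
\end{equation}
Then $u_W\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$ and $u_W'+W=c_W\chi$. So $g_W$ is bounded and $u_W=U[g_W]$.

The drift $\tilde b_0$ that equals $0$ on $J$ and $\operatorname{sgn}c_W$ elsewhere is a selection of $\partial_pH^W[u_W']$. Let $m_0$ be the corresponding solution of~\eqref{eq:kfp}. Then $m_0'+m_0\tilde b_0=c-x$ for some constant $c$. If $B'=\tilde b_0$, then $(e^Bm_0)'=e^B(c-x)$. Since $m_0(\pm1)=0$, it follows that $m_0>0$ in $\Omega$.

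For $\phi\in C^1_0(J)$ with sufficiently small $C^1$-norm, set
\begin{equation}\label{eq:phi}
m\coloneqq m_0+\phi,\qquad\tilde b\coloneqq\tilde b_0-\phi'/m .
\end{equation}
Then $|\tilde b|<1$ on $J$, where the subdifferential is $[-1,1]$, and $\tilde b=\tilde b_0$ elsewhere. Moreover $m'+m\tilde b=m_0'+m_0\tilde b_0$. So each such $m$ is a best response to $g_W$.
\end{proof}

\subsection{A continuum of solutions for an open set of smooth data}

The next example shows that smooth perturbations of $W$ and $\xi$ cannot replace rough ones in Theorem~\ref{thm:generic}.

\begin{proposition}\label{prop:open}
Let $F[m](x)\coloneqq m(x/2)$, which satisfies~\ref{H:F}. There is a nonempty open set of pairs $(W,\xi)\in C^2([-1,1])\times C^1([-1,1])$ for which~\eqref{eq:pdi} has a continuum of weak solutions whose drifts satisfy $|\tilde b|<1$ on $J$.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof. The function $m_0$ is the same for all $W$ with $c_W>0$, and it is a polynomial on $J$. Let $W^0=\chi$ and $\xi^0(x)=\chi(x)-m_0(x/2)$. Then $c_{W^0}=1$ and $g_{W^0}=\chi$.

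For $(W,\xi)$ close to $(W^0,\xi^0)$ in $C^2\times C^1$, we have $c_W>0$. By~\eqref{eq:uW}, the function $z(x)\coloneqq g_W(x)-\xi(x)-m_0(x/2)$ is then small in $C^1([-1,1])$. So there is a small $\phi\in C^1_0(J)$ with $\phi(x/2)=z(x)$ on $[-1,1]$. There is a continuum of such $\phi$, since we may add any small function in $C_0^1((\frac12,\frac34))$. For each of them, the function $m$ in~\eqref{eq:phi} is a best response to $g_W=F[m]+\xi$. Thus $(u_W,m)$ is a weak solution.
\end{proof}

Since the available drifts are $\pm1$, each of these solutions requires the players in $J$ to mix their controls.

\subsection{The order one cannot be improved}

\begin{proposition}
Let $d\ge1$, $H(p)=|p|$, $F\equiv0$, $\xi=0$ and $G\equiv1$. Let $W$ be regularizing, and let $H_\lambda$ be the Moreau--Yosida regularization of $H^W$. Then
\[
\liminf_{\lambda\to0}\ \lambda^{-1}\norm{u-u_\lambda}_{L^1}\ge\tfrac12\int_\Omega m\dd x>0 .
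\]
\end{proposition}

\begin{proof}
Test the regularized KFP equation with $u_\lambda-u$, and test both HJB equations with $m_\lambda\ge0$. By the convexity of $H_\lambda$,
\begin{align*}
\int_\Omega(u_\lambda-u)\dd x&=\int_\Omega m_\lambda\big(H^W[\nabla u]-H_\lambda[\nabla u_\lambda]-\tilde b_\lambda\cdot\nabla(u-u_\lambda)\big)\dd x\\
&\ge\int_\Omega m_\lambda\,(H^W-H_\lambda)[\nabla u]\dd x .
\end{align*}
The difference $H^W-H_\lambda$ is nonnegative, and it equals $\lambda/2$ where $|p+W|\ge\lambda$. By Theorem~\ref{thm:main}, $\nabla u+W\ne0$ a.e.\ and $m_\lambda\to m$ uniformly. Dividing by $\lambda$ and letting $\lambda\to0$ gives the first inequality. Finally $m\ge0$, and $m\ne0$ because $G\ne0$.
\end{proof}

\end{document}
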